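\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\ZZ{\mathbb{Z}}

\title{Pairwise Stability in Two Sided Markets\\
with Gross Substitutes and Income Effects:\\
A Superpolynomial Query Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a two-sided market in which each seller owns one
indivisible good and a buyer may purchase several goods. Prices are
bounded integers and valuations are strictly increasing in money. Goods
are gross substitutes, so a pairwise stable outcome exists, but the law
of aggregate demand is not assumed. With $n$ participants and prices at
most $W$, where $n$ and $\log W/\log n$ are sufficiently large, every
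randomized algorithm needs $(\log W/\log n)^{\Omega(\log n)}$ queries in
the worst case to find such an outcome. This holds even if nobody has
more than eight possible partners and each buyer has a public valuation
that is linear in total payment for every bundle. For explicitly given
markets in which all valuations are linear, we give a subexponential
reduction from the sink-of-verifiable-line problem. If the valuation of a
buyer may depend on the individual prices, finding a stable outcome is
polynomially equivalent to finding a Tarski fixed point.
\end{abstract}

\section{Introduction}
In a two-sided market, sellers and buyers decide who trades with whom and
at what price. An outcome is pairwise stable if nobody wishes to withdraw
from a trade and no seller and buyer can both gain by making a new one.
For any such model one wants to know whether a stable outcome exists, and
whether it can be found quickly.

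Gale and Shapley \cite{GS} settled both questions for markets without
money. Shapley and Shubik \cite{SS} treated one-to-one markets with
transferable utility by linear programming. Kelso and Crawford \cite{KC}
allowed a buyer to trade with many sellers. They showed that a price
adjustment process reaches stability if goods are \textit{gross
substitutes}, which means that a rise in some prices never removes the
demand for the other goods. Adachi \cite{Ad}, Fleiner \cite{Fl} and
Hatfield and Milgrom \cite{HM} explained such processes by Tarski's fixed
point theorem. That argument does not need transferable utility, so it
also covers income effects.

Ali and Farooq \cite{AF} studied a one-to-one market with bounded integer
prices and linear valuations. Our starting point is the paper of Ali and
Javaid \cite{AJ}, who allowed arbitrary strictly increasing valuations.
Like the process of Kelso and Crawford, their algorithm moves prices in
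one direction, and its number of steps may grow with the length $W$ of
the price range. They proposed extending the model to participants with
several partners, and they asked for an algorithm that is polynomial in
the number of participants.

There are positive results in several directions. Paes Leme and Wong
\cite{PW} give fast algorithms for gross substitutes with transferable
utility. Balkanski, En and Faenza \cite{BEF} allow piecewise linear
transfers. For one-to-one markets with continuous money, Aziz
\cite[Appendix E]{Az} finds the lowest equilibrium, which was
characterized by Alaei, Jain and Malekian \cite{AJM}, with polynomially
many queries. Another favourable case is that of the \textit{law of
aggregate demand} \cite{HM}, under which higher prices never make a buyer
purchase more goods. The monotone map behind price adjustment is then
nonexpansive in the $\ell_1$ norm, and approximate fixed points of
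$\ell_1$-nonexpansive maps of the cube can now be computed in polynomial
time \cite{Lp,L1}. The hardness results known to us for markets with
income effects \cite{BEF,LQT} concern models in which demand need not
satisfy gross substitutes. This leaves the question of whether gross
substitutes, which suffices for existence, also suffices for efficient
computation.

We show that it does not. Once buyers in the model of \cite{AJ} may
purchase several goods, no algorithm finds a pairwise stable outcome with
a number of queries polynomial in $n$ and $\log W$
(Theorem~\ref{main}). For $W=2^n$ the lower bound is
$n^{\Omega(\log n)}$. The buyers in our markets satisfy gross substitutes,
have at most eight possible partners, and have public valuations that are
linear in total payment for each bundle. Each of them minimizes an
average cost, and so buys more when its overhead rises. This response is
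familiar from Ward's labour-managed firm \cite{Wa}. The lower bound does
not apply to the one-to-one model itself.

We prove two further results. The first concerns markets in which all
valuations are linear and are written in the input. A polynomial
algorithm for these would find the end of every verifiable line of length
$T$ in time $2^{O(\sqrt{\log T})}$ times a polynomial in the size of its
description (Theorem~\ref{linear}). Here the rounding caused by integer
money is what simulates a Boolean circuit. The second result concerns
buyers whose valuations may depend on each price separately. For them,
finding a stable outcome is polynomially equivalent to finding a fixed
point of an arbitrary monotone map of a grid (Theorem~\ref{tarski}).

The closest earlier work on lower bounds concerns such maps. On a grid of
side $R$, Etessami, Papadimitriou, Rubinstein and Yannakakis \cite{EPRY}
proved that $\Omega(\log^2R)$ queries are needed in dimension two, by
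placing one binary search inside another. They also showed that the
problem is equivalent to solving supermodular games. Br\^anzei, Phillips
and Recker \cite{BPRe} obtained $\Omega(k\log^2R/\log k)$ in dimension
$k$. We nest binary searches to any depth, by storing the answer to each
comparison in the \textit{sum} of two hidden positions. This also gives a
superpolynomial bound for monotone maps. That literature is moving
quickly, and we claim no priority for this consequence. A bound for
arbitrary monotone maps, combined with Theorem~\ref{tarski}, would not
give Theorem~\ref{main}, since the buyers in Theorem~\ref{tarski} are
nonlinear and have many partners.

Section 2 sets out the model. Section 3 builds a market from a system of
integer equations, and Section 4 relates stable outcomes to fixed points.
The hard systems are constructed in Section 5. Section 6 proves the two
hardness theorems.

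\section{The Model Description}
Let $U$ be the set of sellers, $V$ the set of buyers, and
$E\subseteq U\times V$ the set of pairs that may trade. We write
$n=|U|+|V|$. A price for $(i,j)\in E$ is \textit{feasible} if it lies in
$[\underline\pi_{ij},\overline\pi_{ij}]_{\ZZ}$,\footnote{We write
$[a,b]_{\ZZ}$ for the set of integers from $a$ to $b$. Vectors are
compared coordinatewise, and a map is monotone if it preserves this
order.} where the bounds are integers between $0$ and $W$.

Seller $i$ owns one good. It obtains $f_{ij}(c)$ by selling to $j$ at the
feasible price $c$, and it obtains $0$ by not selling. The function
$f_{ij}$ is strictly increasing. Buyer $j$ obtains $f_j(S,p)$ by
purchasing from a set $S$ of its possible partners at feasible prices
$p=(p_i)_{i\in S}$. This function is strictly decreasing in each price,
and the empty set has value $0$. A seller is \textit{linear} if each
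$f_{ij}$ is affine. A buyer is \textit{linear} if
\[
f_j(S,p)=\alpha_{jS}-\alpha'_{jS}\sum_{i\in S}p_i
\]
for constants $\alpha_{jS}$ and $\alpha'_{jS}>0$. Thus a linear buyer
cares only about its bundle and its total payment, but its marginal value
of money may depend on the bundle. The model of \cite{AJ} is the case in
which bundles of two or more goods are unacceptable.

An \textit{outcome} $(X,p)$ consists of a set $X\subseteq E$ that contains
each seller at most once, together with feasible prices for the pairs in
$X$. Let $X_j$ be the set of sellers who trade with $j$, and let $q_i$
and $r_j$ be the payoffs of seller $i$ and buyer $j$. The outcome is
\textit{pairwise stable} if the following conditions hold.
\begin{description}
\item[(p1)] $q_i\geq0$ for each seller $i$, and $r_j\geq f_j(S,p)$ for
each buyer $j$ and each $S\subseteq X_j$.
\item[(p2)] There are no pair $(i,j)\in E$, feasible price $c$ and set
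$S\subseteq X_j\setminus\{i\}$ with $f_{ij}(c)>q_i$ and
$f_j(S\cup\{i\},(p,c))>r_j$. Here the goods in $S$ keep their prices and
good $i$ has price $c$.
\end{description}

Suppose that buyer $j$ faces a vector $p$ whose entries are feasible
prices or $+\infty$, the latter meaning that the good is unavailable. The
buyer satisfies \textit{gross substitutes} if it has a demand function
$D_j$, selecting a best available bundle for every $p$, such that
\begin{equation}\label{gs}
p\leq p',\quad p_i=p'_i,\quad i\in D_j(p)
\quad\Longrightarrow\quad i\in D_j(p').
\end{equation}

An algorithm is given $E$ and the price bounds. A \textit{query} asks for
a value $f_{ij}(c)$ or $f_j(S,p)$, for a demand $D_j(p)$, or for the
largest feasible $c$ at which $f_{ij}(c)$ is at most a given number. We
call the last kind an \textit{inverse query}. In our lower bound the
buyers are completely known in advance, so further kinds of queries to
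buyers would not help.

\section{The Average Cost Mechanism}\label{mech}
A \textit{system} is given by a directed graph without loops, possibly
with parallel arcs. Each vertex $v$ has a variable $x_v$ with range
$[\underline x_v,\overline x_v]_{\ZZ}$, where $\underline x_v\geq0$. It
also has a positive integer $Q_v$ and an integer-valued function $Z_v$ of
the variables at the tails of its entering arcs. Each arc $a=(u,v)$ has a
strictly increasing function $g_a$ from the range of $x_u$ to the
positive integers. A \textit{solution} is a vector $x$ such that
\begin{equation}\label{sys}
x_v=\big[\lfloor Z_v(x)/Q_v\rfloor\big]_v\qquad\text{for every }v,
\end{equation}
where $[y]_v=\max\{\underline x_v,\min\{\overline x_v,y\}\}$ denotes
truncation to the range. The system is \textit{additive} if
\[
Z_v(x)=c_v+\sum_{a=(u,v)}g_a(x_u)
\]
for integers $c_v$. It is \textit{linear} if, in addition, every $g_a$ is
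affine. An expression $\lfloor(\alpha x+\alpha'x'+c)/Q\rfloor$, with
positive integers $\alpha,\alpha',Q$ and an integer $c$, is allowed in a
linear system: use the arc functions $\alpha x+1$ and $\alpha'x'+1$ and
adjust the constant.

We now turn a system into a market. Let $\Delta$ be the largest
out-degree, and define the odd integer
\begin{equation}\label{K}
K=4\Delta\max_v\overline x_v+1.
\end{equation}
Each vertex is a buyer. Each arc $a=(u,v)$ gives two identical sellers,
called \textit{twins}, who may trade only with $u$ and $v$. A twin $i$
has the following valuations and feasible prices:
\begin{equation}\label{twin}
\begin{aligned}
f_{iu}(c)&=Kg_a(c)+\tfrac12,
 &\qquad c&\in[\underline x_u,\overline x_u]_{\ZZ},\\
f_{iv}(c)&=c+1,
 &\qquad c&\in[Kg_a(\underline x_u),Kg_a(\overline x_u)]_{\ZZ}.
\end{aligned}
\end{equation}

A bundle $S$ of buyer $v$ splits into the set $S^-$ of goods on entering
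arcs and the set $S^+$ of goods on leaving arcs. An entering arc is
\textit{uncovered} if $S^-$ contains neither of its twins. The goods in
$S^-$ determine an \textit{overhead} $\Phi_v(S^-,p)$. The \textit{average
cost} and the valuation of the buyer are
\begin{equation}\label{avg}
w_v(S,p)=\frac{\Phi_v(S^-,p)+\sum_{i\in S^+}p_i}{KQ_v+|S^+|},
\qquad f_v(S,p)=w_v(\emptyset)-w_v(S,p).
\end{equation}
The overhead must satisfy three conditions.
\begin{description}
\item[(o1)] It is strictly increasing in each price and does not
distinguish between twins. It strictly decreases when a twin of an
uncovered arc is added, and when the dearer of two twins is removed
(either one, if their prices are equal).
\item[(o2)] It is never an integer.
\item[(o3)] If $S^-$ contains exactly one twin of each entering arc
$a=(u,v)$, at price $Kg_a(x_u)$, then
$|\Phi_v(S^-,p)-K(Z_v(x)+\frac12)|<\frac12$.
\end{description}

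For an additive system we always take
\begin{equation}\label{over}
\Phi_v(S^-,p)=\sum_{i\in S^-}p_i+B\,m(S^-)+K(c_v+\tfrac12),
\end{equation}
where $m(S^-)$ is the number of uncovered arcs and $B$ is an integer
greater than every feasible price. Condition (o1) holds because prices on
entering arcs are positive and less than $B$. Condition (o2) holds
because $K$ is odd, and (o3) holds with error zero. By (\ref{avg}), all
buyers are then linear. If the system is linear, the sellers are linear
as well.

The next lemma shows that these buyers belong to the model of Section 2.

\begin{lemma}\label{subst}
A buyer defined by (\ref{avg}), with an overhead satisfying (o1),
satisfies gross substitutes.
\end{lemma}
\begin{proof}
Fix $p$. On each entering arc that has an available twin, choose a
cheapest one, preferring the first twin in a tie. By (o1) this gives the
least possible overhead $\Phi^*$. Let $w^*(p)$ be the least possible
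average cost. For every available set $S^+$,
\[
\Phi^*-KQ_vw^*(p)+\sum_{i\in S^+}\big(p_i-w^*(p)\big)\geq0,
\]
with equality exactly when $S^+$ is optimal. The left side is minimized
by the set of goods on leaving arcs with $p_i<w^*(p)$, so this set is
optimal. Together with the chosen twins it defines $D_v(p)$.

Now raise some prices. A chosen twin on an entering arc is still chosen
if its own price is unchanged. Since $w^*$ cannot fall, the same holds
for a chosen good on a leaving arc. This is (\ref{gs}).
\end{proof}

\noindent\textbf{Remark:} A higher price on an entering arc raises $w^*$
and may add goods to the demand without removing any. This is how the law
of aggregate demand fails.

\section{The Fixed Point Characterization of Stable Outcomes}
We first recall why stable outcomes exist. The argument is that of
\cite{Ad,Fl,HM}, written with one coordinate for each pair.

\begin{lemma}\label{exist}
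Suppose that all buyers satisfy gross substitutes. There is a monotone
map of $\prod_{e\in E}[\underline\pi_e,\overline\pi_e+1]_{\ZZ}$ into
itself, each fixed point of which gives a pairwise stable outcome. It can
be evaluated with $|V|+|E|$ queries. In particular, a pairwise stable
outcome exists.
\end{lemma}
\begin{proof}
Regard $x_e$, for $e=(i,j)$, as the price that $i$ asks from $j$, with
$\overline\pi_e+1$ standing for $+\infty$. Put $y_e=x_e$ if
$i\in D_j(x)$, and $y_e=x_e-1$ otherwise. Regard $y_e$ as an offer to
$i$, with $\underline\pi_e-1$ standing for no offer. Each seller accepts
a best offer of nonnegative value if it has one, breaking ties in a fixed
order. Put $x'_e=y_e$ if the offer on $e$ is accepted, and $x'_e=y_e+1$
otherwise.

Suppose that $x$ increases. If $x_e$ rises, then $y_e$ cannot fall. If
$x_e$ is unchanged, then $y_e$ cannot fall by (\ref{gs}). So
$x\mapsto y$ is monotone. The map $y\mapsto x'$ is monotone in the same
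way, because a rejected offer stays rejected when other offers improve.
Hence $x\mapsto x'$ has a fixed point by Tarski's theorem.

At a fixed point, the demanded pairs are exactly the accepted pairs. Let
$X$ be their set, with prices $x_e=y_e$. Everyone makes a best choice, so
(p1) holds. For (p2), consider a feasible price $c$ on a pair $e$. If
$c\leq y_e$, the seller does not gain. Otherwise $c\geq x_e$, and the
buyer does not gain.
\end{proof}

The next lemma goes in the other direction. Competition for one twin
bounds a price from above, and competition for the other bounds it from
below.

\begin{lemma}\label{read}
Build the market of a system with overheads satisfying (o1)--(o3). Let
$w_v$ be the average cost of buyer $v$ in any pairwise stable outcome,
and put $x_v=[\lfloor w_v\rfloor]_v$. Then, on every arc $a=(u,v)$, buyer
$v$ purchases exactly one twin and pays $Kg_a(x_u)$ for it. Moreover, $x$
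is a solution of the system.
\end{lemma}
\begin{proof}
By (o2), no $w_u$ is an integer. Adding a good on a leaving arc at price
$c$ replaces the average cost by a proper convex combination of that cost
and $c$. Thus $u$ would gain by adding such a good at a price below
$w_u$, and it would gain by dropping one whose price is above $w_u$. By
(p1), each good that $u$ purchases on a leaving arc therefore has price
at most $x_u$.

Fix $a=(u,v)$ and put $H=Kg_a(x_u)$. By (p1) and (o1), buyer $v$ does not
purchase both twins. Let $i$ be a twin that it does not purchase, and let
$i'$ be the other. Seller $i$ is unmatched or sells to $u$, so
\[
q_i\leq H+\tfrac12<f_{iv}(H).
\]
If $a$ were uncovered, $v$ would gain by adding $i$ at price $H$. If $v$
paid more than $H$ for $i'$, it would gain by replacing $i'$ with $i$ at
price $H$. Both contradict (p2). Hence $v$ purchases $i'$ at some price
$z\leq H$.

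Suppose that $z<H$. Since $z\geq Kg_a(\underline x_u)$, we have
$x_u>\underline x_u$, and so $x_u\leq\lfloor w_u\rfloor<w_u$. Buyer $u$
then gains by adding $i'$ at price $x_u$. The seller gains as well,
because
\[
f_{i'u}(x_u)=H+\tfrac12>z+1=q_{i'}.
\]
This contradicts (p2), so $z=H$.

It remains to prove (\ref{sys}). Let $\Phi_v$ be the overhead of $v$ and
let $S^+$ be the set of its purchases on leaving arcs. For an integer $y$
in the range of $x_v$, the number $w_v-y$ has the sign of
\[
K\big(Z_v(x)-Q_vy+\tfrac12\big)
+\big(\Phi_v-K(Z_v(x)+\tfrac12)\big)+\sum_{i\in S^+}(p_i-y).
\]
The first term has absolute value at least $K/2$. The second has absolute
value less than $1/2$ by (o3). The third has absolute value at most
$2\Delta\overline x_v\leq(K-1)/2$ by (\ref{K}). So $w_v>y$ if and only if
$Z_v(x)\geq Q_vy$. Since this holds for every $y$ in the range,
$\lfloor w_v\rfloor$ and $\lfloor Z_v(x)/Q_v\rfloor$ have the same
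truncation.
\end{proof}

For unrestricted valuations, these two lemmas identify the problem.

\begin{theorem}\label{tarski}
Let $F$ be a monotone map of $[0,R]_{\ZZ}^k$ into itself, where $R\geq1$.
There is a market with gross substitutes, $O(k^2)$ participants and
prices $O(kR^2)$, in which every pairwise stable outcome displays a fixed
point of $F$ in its prices. Its buyers need not be linear. Each query to
the market can be answered in time polynomial in $k$ and $\log R$, with
at most two evaluations of $F$. Together with Lemma~\ref{exist}, this
makes the two search problems polynomially equivalent.
\end{theorem}
\begin{proof}
Use $2k$ variables with range $[0,R]_{\ZZ}$ and equations $x'_v=x_v$ and
$x_v=F_v(x')$. All divisors are $1$ and all arc functions are
$g_a(x)=x+1$. The buyers for the variables $x'_v$ have overhead
(\ref{over}).

Consider a bundle of the buyer for $x_v$. If the arc from $x'_u$ is
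uncovered, put $\eta_u=R$. Otherwise put
$\eta_u=\lfloor z_u/K\rfloor-1$, where $z_u$ is the lowest price paid on
that arc. Define
\[
\Phi_v(S^-,p)=K\big(F_v(\eta)+\tfrac12\big)
+\frac{1}{4kB}\Big(\sum_{i\in S^-}p_i+B\,m(S^-)\Big).
\]
The last term lies in $[0,\frac12)$, which gives (o2) and (o3). Lowering
a price, covering an arc or removing a dearer twin does not increase
$\eta$, and it strictly decreases the last term. Since $F$ is monotone,
(o1) holds. Lemmas~\ref{subst} and~\ref{read} now apply. A value query to
a buyer needs two overheads. A demand query needs one overhead and a sort
of the prices, by the proof of Lemma~\ref{subst}. Queries to sellers do
not involve $F$.
\end{proof}

\section{A Construction for Hiding a Stable Outcome}\label{constr}
From now on all systems are additive, so all buyers are linear. Fix
integers $d\geq1$ and $N\geq5$, and put $R_h=(6N)^{d-h}$ for
$0\leq h\leq d$. Consider the tree whose nodes of height $h$ are the
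pairs $(h,\sigma)$ with $0\leq\sigma<R_h$. For $h\geq1$, the $6N$
children of $(h,\sigma)$ are
\[
\big(h-1,\ (6\sigma+3e+1)N+j\big),\qquad e\in\{0,1\},\quad -N\leq j<2N.
\]
Give every internal node a \textit{secret} $\lambda\in[2,N-2]_{\ZZ}$, and
give the root a bit $b_d(0)$. The other nodes receive their bits from the
top down. If $(h,\sigma)$ has secret $\lambda$, put
\begin{equation}\label{gamma}
\gamma_0=\lambda,\qquad \gamma_1=N-1-\lambda+b_h(\sigma),
\end{equation}
and define
\begin{equation}\label{bits}
b_{h-1}\big((6\sigma+3e+1)N+j\big)=
\begin{cases}1&\text{if }j\leq\gamma_e,\\0&\text{otherwise.}\end{cases}
\end{equation}
We call the result a \textit{tower}. Both $\gamma_0$ and $\gamma_1$ lie
in $[1,N-2]_{\ZZ}$, and their sum is $N-1+b_h(\sigma)$.

The following recursive procedure builds a \textit{module}. Its purpose
is to compute $\sigma+b_h(\sigma)$, which is a monotone function of
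$\sigma$, while using only the bits at the leaves. Every equation is
understood with truncation, as in (\ref{sys}).

\begin{description}
\item[Input:] A height $h$, an existing variable $\sigma$ with range
$[0,R_h-1]_{\ZZ}$, and a range for a new variable $y$.
\item[Output:] New variables and equations, including $y$, which is
called the output of the module.
\item[Step 0:] If $h=0$, use one arc with the strictly increasing
function $g(\sigma)=2\sigma+b_0(\sigma)+1$ and the equation
$y=\lfloor g(\sigma)/2\rfloor$, and stop. Otherwise put $R=R_{h-1}$.
\item[Step 1:] For $e=0,1$, create a variable $t_e$ with range
$[N,R-N-1]_{\ZZ}$ and a variable $s_e$ with range $[0,R-1]_{\ZZ}$. Impose
\begin{equation}\label{pull}
s_e=\left\lfloor\frac{(N-1)t_e+6N\sigma+(3e+2)N-1}{N}\right\rfloor.
\end{equation}
\item[Step 2:] For $e=0,1$, build a module of height $h-1$ with input
$s_e$ and output $s'_e$, and another with input $s'_e$ and output
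$s''_e$. Both outputs have range $[0,R-1]_{\ZZ}$.
\item[Step 3:] Impose
\begin{equation}\label{close}
t_0=s''_0-1,\qquad t_1=s''_1-1,\qquad
y=\left\lfloor\frac{t_0+t_1+6N}{12N}\right\rfloor.
\end{equation}
\end{description}

The \textit{system of the tower} consists of one variable with range
$\{0\}$ and no entering arc, which is the input of a module of height $d$
whose output has range $\{0,1\}$. All in-degrees and out-degrees are at
most two. The bits of the tower occur only in the arc functions of
Step 0, and all other arc functions are affine.

\section{Complexity of Pairwise Stability}
An algorithm may return any stable outcome it likes. We must therefore
show that the cycles in a module admit no unintended solutions.

\begin{lemma}\label{module}
In every solution of a module of height $h$, the output is
$\sigma+b_h(\sigma)$ truncated to its range. If $h\geq1$, then
$t_e=(6\sigma+3e+1)N+\gamma_e$ for $e=0,1$, where $\gamma_e$ is given by
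(\ref{gamma}) at the node $(h,\sigma)$.
\end{lemma}
\begin{proof}
The case $h=0$ is immediate. Let $h\geq1$, fix $e$, and omit it from the
names of the variables. Write $b=b_{h-1}$ and $\mu=6\sigma+3e+1$, so that
$1\leq\mu\leq R/N-2$. The right side of (\ref{pull}) equals
\[
t-\lfloor t/N\rfloor+\mu.
\]
This is nondecreasing in $t$. It is at least $N$ for $t=N$, and at most
$R-N-1$ for $t=R-N-1$. Hence $s$ is not truncated, and
$N\leq s\leq R-N-1$. By induction,
\[
s'=s+b(s),\qquad s''=s'+b(s'),
\]
again without truncation. By (\ref{bits}) we have $b(N)=1$ and
$b(R-N-1)=0$. Thus $s''-1$ lies in $[N,R-N-1]_{\ZZ}$, and $t$ is not
truncated either. We obtain two expressions for $\delta=t-s$:
\[
\delta=\lfloor t/N\rfloor-\mu=b(s)+b(s')-1\in\{-1,0,1\}.
\]

Write $s=\mu N+j$. If $\delta=1$, the first expression gives
$N-1\leq j<2N$. Then $b(s)=0$, contrary to the second expression. If
$\delta=-1$, the first expression gives $-N<j\leq0$. Then $b(s)=1$, again
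contrary to the second. So $\delta=0$ and $0\leq j<N$. If $b(s)=0$, then
$s'=s$ and $\delta=-1$. Therefore $b(s)=1$ and $b(s+1)=0$, which means
that $j=\gamma_e$. This proves the formula for $t_e$.

Finally,
\[
t_0+t_1+6N=(12\sigma+11)N+\gamma_0+\gamma_1
=12N(\sigma+1)-1+b_h(\sigma).
\]
The right side of the last equation in (\ref{close}) is therefore
$\sigma+b_h(\sigma)$.
\end{proof}

The next lemma removes the nonlinear arcs when the leaves are given by a
circuit. Attaching Boolean values to a large monotone signal is an idea
from the study of monotone real circuits \cite{Ro}.

\begin{lemma}\label{circuit}
Suppose that a Boolean circuit of size $C$ computes $b_0(\sigma)$ from
the binary digits of $\sigma$. Then a module of height zero can be
replaced by an acyclic linear system with the same output, with
$O(C+\log R_0)$ variables and with in-degrees and out-degrees at most
two. All its numbers are $O(R_0)$.
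\end{lemma}
\begin{proof}
We represent a Boolean value $\beta$ by the integer $\sigma+\beta$. Let
$P=2^{k+1}$, and put $A=\lfloor(\sigma+P/2)/P\rfloor$ and
$A'=\lfloor\sigma/P\rfloor$. The binary digit of $\sigma$ in position $k$
is $A-A'$. The identity
\[
\sigma-\left\lfloor\frac{\sigma+c}{P}\right\rfloor
=\left\lfloor\frac{(P-1)\sigma+P-1-c}{P}\right\rfloor
\]
shows that a linear system can compute the nonnegative integers
$\sigma-A$ and $\sigma-A'$. The digit is represented by $(\sigma-A')+A$,
and its negation by $(\sigma-A)+A'+1$.

Move all negations in the circuit to the inputs, which at most doubles
its size. If $z$ and $z'$ represent two Boolean values, then
$\lfloor(z+z')/2\rfloor$ represents their conjunction and
$\lfloor(z+z'+1)/2\rfloor$ represents their disjunction. Give all these
variables the range $[0,R_0]_{\ZZ}$, so that none is truncated, and copy
the last one to the output. Binary trees of copies reduce the out-degrees
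to two.
\end{proof}

We next bound the number of leaves that must be read to learn the bit at
the root. The proof counts the nodes whose decisive leaf has been found,
in the spirit of the sabotage complexity of Ben-David and Kothari
\cite{BK}.

\begin{lemma}\label{query}
Let $N=4^\ell+3$ with $\ell\geq1$. Choose the root bit and all secrets
independently and uniformly. An algorithm that reads bits at the leaves
and finds the root bit with probability at least $2/3$ reads at least
$\frac13(\ell/2)^d$ leaves in expectation.
\end{lemma}
\begin{proof}
Call the child with $e=1$ and $j=N-\lambda$ the \textit{critical} child
of a node with secret $\lambda$. By (\ref{gamma}) and (\ref{bits}), its
bit equals that of its parent, while the bits of the other children
depend only on $\lambda$. Distinct secrets give distinct critical
children. Following critical children down from a node $z$ leads to a
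leaf $L(z)$. For fixed secrets, changing the bit of $z$ changes that leaf
and no other leaf below $z$. We say that $z$ is \textit{opened} when the
algorithm reads $L(z)$.

Fix an internal node $z$, and let $Y_z$ be the number of its children
that are opened. We claim that
\begin{equation}\label{local}
\Pr(z\text{ is opened})\leq\frac2\ell\,\mathbb{E}[Y_z].
\end{equation}
Condition on the random choices of the algorithm, the root bit, and all
secrets except the secret $\lambda$ of $z$. The leaves $L(z')$, for the
children $z'$ of $z$, are then fixed, and they are the only leaves whose
bits can depend on $\lambda$. Until one of them is read, the run does not
depend on $\lambda$. So either $Y_z=0$ for every $\lambda$, in which case
$z$ is never opened, or $Y_z\geq1$ for every $\lambda$.

In the second case, the next child to be opened is determined by the bits
of the children opened so far. Over all values of $\lambda$, fewer than
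$2^\ell$ children can therefore occur among the first $\ell$ opened. The
node $z$ is opened exactly when its critical child is opened, and that
child is uniform on a set of $4^\ell$ children. Under the conditioning,
this gives
\[
\Pr(z\text{ is opened})\leq2^{-\ell}+\Pr(Y_z>\ell)
\leq\Big(2^{-\ell}+\frac1\ell\Big)\mathbb{E}[Y_z]
\leq\frac2\ell\,\mathbb{E}[Y_z].
\]
Averaging proves (\ref{local}).

Let $O_h$ be the expected number of opened nodes of height $h$. Summing
(\ref{local}) over a level gives $O_h\leq(2/\ell)O_{h-1}$. If the root is
not opened, changing the root bit leaves the whole run unchanged. The
probability of success is thus at most $O_d+(1-O_d)/2$, and so
$O_d\geq1/3$. It follows that $O_0\geq\frac13(\ell/2)^d$, and $O_0$ is
the expected number of distinct leaves read.
\end{proof}

We first apply the construction to markets in which nothing is hidden. A
\textit{verifiable line} of length $T\geq2$ is a sequence
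$\xi_0,\ldots,\xi_T$ of $\nu$-bit integers. It is described by $\xi_0$,
by $T$ in binary, and by two circuits. The first maps $(i,\xi_i)$ to
$\xi_{i+1}$. The second is promised to accept $(i,\xi)$ exactly when
$\xi=\xi_i$. Finding $\xi_T$ is the sink-of-verifiable-line problem,
which underlies the cryptographic hardness of Nash equilibrium
\cite{BPRo}. The nested checkpoints in our reduction follow Bennett
\cite{Be}.

\begin{theorem}\label{linear}
From a verifiable line of length $T$ with a description of size $C$, one
can construct in time $2^{O(\sqrt{\log T})}C^{O(1)}$ a market with the
following properties. All participants are linear, have explicitly listed
rational coefficients, and have at most eight possible partners. All
buyers satisfy gross substitutes. The value $\xi_T$ can be read from any
pairwise stable outcome within the same time bound.

In particular, a polynomial algorithm for such markets would find $\xi_T$
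in time $2^{O(\sqrt{\log T})}C^{O(1)}$, which is polynomial in $C$ when
$T\leq C^{\log C}$.
\end{theorem}
\begin{proof}
Let $d=\lceil\sqrt{\log_2T}\rceil$, $J=2^d$ and $N=2^{J\nu}+3$. Extend
the line by putting $\xi_i=\xi_T$ for $T<i\leq J^d$. We define a tower by
giving each node a \textit{label} whose truth value is the bit of that
node. At height $h$, a label is either a constant or a tuple
$(i,\xi_i,c,\diamond)$, where $\diamond$ is $<$ or $>$. The tuple stands
for the assertion $\xi_{i+J^h}\diamond c$. The root has label
$(0,\xi_0,0,>)$.

An internal node with a constant label has secret $2$, and its children
receive the constant labels prescribed by (\ref{bits}). An internal node
with label $(i,\xi_i,c,\diamond)$ has the secret $\lambda$ for which the
digits of $\lambda-2$ in base $2^\nu$, most significant first, are
\[
\xi_{i+J^{h-1}},\ \xi_{i+2J^{h-1}},\ \ldots,\ \xi_{i+J^h}.
\]
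We show how to compute a label for any given child of this node without
knowing $\lambda$.

For the child $(e,j)$, put $\lambda'=j$ if $e=0$, and $\lambda'=N-j$ if
$e=1$. By (\ref{bits}), its bit is the truth value of
$\lambda\geq\lambda'$ in the first case, and of
$\lambda\leq\lambda'-1+b_h(\sigma)$ in the second. If $\lambda'$ lies
outside $[2,N-2]_{\ZZ}$, this is a known constant. Otherwise test the $J$
digits of $\lambda'-2$ with the verifying circuit. If all are correct,
then $\lambda=\lambda'$, and the last digit determines $b_h(\sigma)$. The
child again receives a known constant. If not, let $c'$ be the first
incorrect digit, let $r\in[1,J]_{\ZZ}$ be its position, and put
$i'=i+(r-1)J^{h-1}$. We know $\xi_{i'}$, since it is either $\xi_i$ or
the preceding digit. The order of $\lambda$ and $\lambda'$ is the order
of $\xi_{i'+J^{h-1}}$ and $c'$. So the child receives the label
$(i',\xi_{i'},c',>)$ if $e=0$, and $(i',\xi_{i'},c',<)$ if $e=1$.

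A label at height zero is evaluated by at most one step along the line.
Following the path from the root to a leaf thus computes $b_0$ in time
polynomial in $J$ and $C$, and gives a circuit of such size. Apply
Lemma~\ref{circuit} to the $4^d$ modules of height zero, and build the
market of the resulting linear system. Each buyer has at most eight
possible partners, so its valuation is a list of at most $256$ affine
functions. The whole construction takes time $4^d(JC)^{O(1)}$, as
required, and the buyers satisfy gross substitutes by Lemma~\ref{subst}.
By Lemmas~\ref{read} and~\ref{module}, a pairwise stable outcome reveals
$t_0=N+\lambda$ in the top module. The last digit of $\lambda-2$ is
$\xi_T$.
\end{proof}

We now reach the main result, which needs no complexity assumption.

\begin{theorem}\label{main}
For all integers $d,\ell\geq1$ there is a family of markets, with fewer
than $10\cdot4^d$ participants and prices at most $2^{24d\ell}$, that has
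the following properties.
\begin{description}
\item[(i)] Each seller has two possible partners and each buyer has at
most eight.
\item[(ii)] Each buyer is linear and satisfies gross substitutes.
\item[(iii)] The members of the family differ only in the valuations of
sellers.
\item[(iv)] A randomized algorithm that finds a pairwise stable outcome
with probability at least $2/3$ in every member makes at least
$\frac13(\ell/2)^d$ queries in expectation in some member.
\end{description}
Consequently, if $n$ and $\log W/\log n$ are sufficiently large, markets
that satisfy (i) and (ii), with at most $n$ participants and prices at
most $W$, require $(\log W/\log n)^{\Omega(\log n)}$ queries. No bound of
the form $\varphi(n)(\log W)^c$ is possible, for any function $\varphi$
and any constant $c$.
\end{theorem}
\begin{proof}
Let $N=4^\ell+3$, and take the markets of the systems of all towers with
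parameters $d$ and $N$. A module of height zero contributes one variable
and one arc, and so three participants. A module of positive height
contributes five variables and eight arcs besides its four submodules.
The number of participants in a module therefore satisfies
$n_h=4n_{h-1}+21$, which gives $n_h=10\cdot4^h-7$. The input of the top
module adds one buyer. We have $K\leq8R_0$, and every arc function is at
most $NR_0$. Since $6N\leq2^{2\ell+4}$, all prices are at most
\[
8NR_0^2\leq(6N)^{2d+2}\leq2^{24d\ell}.
\]

Part (i) follows from the degree bounds in Section~\ref{constr}, and part
(ii) from (\ref{over}) and Lemma~\ref{subst}. The price bounds in
(\ref{twin}) involve only the bits $b_0(0)=1$ and $b_0(R_0-1)=0$, which
are the same in every tower. The buyers do not depend on the tower
either. This proves (iii).

The only valuations that vary are those of the form
\[
f_{iu}(c)=K\big(2c+b_0(c)+1\big)+\tfrac12.
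\]
A value query to such a function is answered by reading one leaf. An
inverse query asks for the largest feasible $c$ with $2c+b_0(c)\leq Y$,
for some integer $Y$. Only the case $c=Y/2$ is in doubt, so this also
needs at most one leaf. All other queries need none. Given a pairwise
stable outcome, we compute the average cost of the buyer for the top
output without any query. By Lemmas~\ref{read} and~\ref{module}, this
reveals $b_d(0)$. Part (iv) now follows from Lemma~\ref{query}.

For given $n$ and $W$, take $d=\lfloor\log_4(n/10)\rfloor$ and
$\ell=\lfloor(\log_2W)/(24d)\rfloor$ to obtain the stated bound. For the
last assertion, fix $d>c$ and let $\ell$ tend to infinity.
\end{proof}

\noindent\textbf{Remark:} The right sides of the system of a tower form a
monotone map in at most $3\cdot4^d$ variables, on a grid of side
$2^{O(d\ell)}$. One evaluation of this map reads at most $4^d$ leaves. By
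Lemmas~\ref{module} and~\ref{query}, finding any of its fixed points
takes at least $\frac13(\ell/8)^d$ evaluations in the worst case.

\section{Conclusion}
In a market with integer money and strictly increasing valuations, gross
substitutes guarantees a pairwise stable outcome, but it does not
guarantee that one can be found with polynomially many queries. The
obstruction appears already in many-to-one markets of bounded degree with
linear buyers. It therefore applies to many-to-many models that contain
these markets, and to every solution concept that implies pairwise
stability.

Our lower bound is quasi-polynomial, and we have no matching upper bound.
Lemma~\ref{exist} and nested binary search (see \cite{EPRY}) give
$(\log W)^{O(|E|)}$ queries. For markets of bounded degree, the best
exponent of $\log W$ thus lies between $\Omega(\log n)$ and $O(n)$, and
it would be interesting to determine it. We have also left open whether
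the equivalence in Theorem~\ref{tarski} holds when every buyer cares only
about its bundle and its total payment.

\end{document}
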